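\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_N}

\title{Any Decoder Will Do: Reducing Binary Compressive Sampling to Gaussian Linear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that recovering a signal from $m$ binary measurements with noise, sign flips and an unknown covariance reduces in polynomial time to recovering it from Gaussian linear measurements. Given any pilot estimate, we relabel the bits and rotate the sample at random. Every high probability guarantee for the linear model with unknown scale then applies to the new data, with a noise variance proportional to the pre-quantization noise level plus the error of the pilot. The reduction needs no structure in the signal and no relation between $m$ and the ambient dimension. Repeating it turns any decoder with error $\mathcal{O}(s\sqrt{H/m})$ under linear noise of level $s$ into a binary decoder with error $\mathcal{O}(\sqrt{\sigma H/m}+H/m)$, for noise level $\sigma\le1$ and any fixed flip rate below one half. Neither has to be known. For every signal set, the reduction combined with least squares is minimax optimal up to one logarithmic factor. When the noise law is known, a variant keeps all but an arbitrarily small fraction of the Fisher information.
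\end{abstract}

\section{Introduction}
Compressive sensing (CS) offers a large supply of decoders for linear measurements of sparse, low rank and generated signals. In 1-bit CS only the sign of each measurement is kept \cite{BB}, and the theory has been rebuilt for one signal class and one decoder at a time. Jiao, Li, Liu, Lu and Yang \cite{JLLLY} showed that the least squares decoder for generative priors \cite{Bora} can be applied to the bits unchanged, despite noise, sign flips and an unknown covariance. Their result raises two questions. Is this robustness special to least squares, or can every CS decoder be used? And must a decoder designed for linear data settle for the rate $m^{-1/2}$, when the bits can allow $m^{-1}$? We show that every decoder can be used and that the fast rate can be kept.

\subsection{Related work}
That least squares finds the direction of a signal through an unknown nonlinearity was observed by Brillinger \cite{Br}. Error bounds for constrained or penalized least squares appear in \cite{PV,HJLZ} and, for generative priors, in \cite{LS,JLLLY}. Thrampoulidis, Abbasi and Hassibi \cite{TAH} proved that the generalized Lasso has the same asymptotic error as under linear measurements with a suitable noise level. These are the closest earlier results. They concern one family of estimators, and their effective noise level stays bounded away from zero even for noiseless bits.

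The rate $m^{-1}$ is attained, up to logarithms, by consistent decoders \cite{JLBB,LGTS}, by binary iterative hard thresholding \cite{MM1}, and by projected gradient descent \cite{CY}. Chen and Maleki \cite{CM} recently proved instance optimality for the thresholding method. The transition between the two rates is studied in \cite{HM} for unstructured signals and in \cite{MM2} for sparse ones. Sparse halfspaces with bounded label noise are treated in \cite{ZSA}. Each of these analyses is tied to its algorithm and assumes isotropic measurements.

Several of our ingredients are known. Weighting the samples near the boundary of a pilot estimate is the localization method of learning theory \cite{BBZ}, and Gaussian weights were used in \cite{DKS}. The linear term in our labels is the Onsager correction of message passing \cite{Ra}, a relative of the working response in \cite{NW}. Meng, Wu and Zhu \cite{MWZ} used Gaussian approximations of this kind to replace a generalized linear model by a sequence of linear ones, without a finite sample guarantee. The comparison of a block of a random rotation with a Gaussian matrix goes back to \cite{DEL}. Efficient reductions between other statistical models, some using rotations, are developed in \cite{BrB,LBP}. Asymptotic equivalence for generalized linear models with a smooth regression function is proved in \cite{GN}. We are not aware of an earlier rigorous reduction from binary to linear CS that applies to arbitrary decoders.

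\subsection{Notation and Setup}
For a positive definite $\Sigma\in\R^{n\times n}$, $n\ge2$, let $\langle x,x'\rangle_\Sigma=x^T\Sigma x'$, with norm $\|\cdot\|_\Sigma$. The distance between directions is
\[
d(x,x')=\Big\|\frac{x}{\|x\|_\Sigma}-\frac{x'}{\|x'\|_\Sigma}\Big\|_\Sigma,\qquad d(0,x')=2 .
\]
For $f,f'\in\R^N$ we write $\ip{f}{f'}=f^Tf'/N$, with norm $\|\cdot\|_N$. Scalar functions act entrywise, $\odot$ is the entrywise product, and $\Phi$ is the standard normal distribution function. The letter $C$ and the symbols $\mathcal{O}$, $\asymp$ stand for absolute constants that may change from line to line. Numbered constants are fixed.

We use the model of \cite{JLLLY},
\begin{equation}\label{model}
y=\eta\odot\sign(Ax^*+\sigma g_0),\qquad \|x^*\|_\Sigma=1 .
\end{equation}
The rows of $A\in\R^{m\times n}$ are i.i.d.\ $\mathcal{N}(0,\Sigma)$, $g_0\sim\mathcal{N}(0,I_m)$ and $\sigma\ge0$. The signs $\eta_i$ are i.i.d.\ with $\PP[\eta_i=1]=q>1/2$, and $A,g_0,\eta$ are independent. Put
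\[
\lambda=2q-1,\qquad c=\lambda\sqrt{\frac{2}{\pi(1+\sigma^2)}},\qquad \bar\sigma=\min\{\sigma,1\}.
\]
Unless stated otherwise, $\Sigma,\sigma,q$ are unknown.

The linear model $\cL_{p,\gamma,s}$, with gain $\gamma>0$ and noise level $s>0$, is the law of $(B,w)$ where
\begin{equation}\label{lin}
w=\gamma(Bx^*+sg).
\end{equation}
Here $B\in\R^{p\times n}$ has i.i.d.\ $\mathcal{N}(0,\Sigma)$ rows and $g\sim\mathcal{N}(0,I_p)$ is independent of $B$. The signal and the covariance are those of \eqref{model}. A \emph{CS decoder} is any measurable map $D$ from such data to $\R^n$.

\subsection{Contributions}
\begin{itemize}
\item[(1)] We construct a polynomial time map from $m$ binary measurements to $\lfloor m/6\rfloor$ real ones, under which every event that is rare in the linear model remains rare (Theorem \ref{main}).
\item[(2)] Calling an arbitrary CS decoder $\mathcal{O}(\log\log m)$ times through this map converts its linear error bound into a fast binary one (Theorem \ref{rate}).
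\item[(3)] For every signal set, the same scheme with least squares matches the best possible binary decoder up to one logarithm (Theorem \ref{opt}). For a known noise law, a variant also preserves the Fisher information (Theorem \ref{fisher}).
\end{itemize}
Section 2 describes the reduction and proves these theorems. Section 3 applies them to generative and sparse priors, and Section 4 concludes.

\section{Analysis of the Reduction}
The map, which we call the \emph{dequantizer}, takes the data, a pilot $x_0\ne0$ and a confidence parameter $u\ge1$. Let $N=\lfloor m/3\rfloor$, $p=\lfloor N/2\rfloor$ and $\psi(z)=e^{-z^2/2}$. Take three disjoint blocks $(A^{(l)},y^{(l)})$ of $N$ measurements each. The absolute constants $c_1,C_1$ are chosen in Lemma \ref{band}.
\begin{enumerate}
\item \emph{Normalize.} Set $v=x_0/\|A^{(1)}x_0\|_N$.
\item \emph{Choose a scale.} For $j\ge0$ put $z_j=2^jA^{(2)}v$ and $\hat\mu_j=2^j|\ip{y^{(2)}\odot\psi(z_j)}{z_j}|$. Call $j\ge1$ admissible if
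\[
N\hat\mu_0^2\ge C_12^ju\quad\text{and}\quad\hat\mu_j\ge c_1\hat\mu_0 .
\]
Let $\hat\jmath+1$ be the first $j\ge1$ that is not admissible.
\item \emph{Relabel.} With $z=2^{\hat\jmath}A^{(3)}v$, $\varphi=y^{(3)}\odot\psi(z)$ and a fresh $g\sim\mathcal{N}(0,I_N)$, set
\[
\tilde w=\varphi+\ip{\varphi}{z}\,z+2^{-\hat\jmath/2}g .
\]
\item \emph{Rotate.} Let $R$ be the first $p$ rows of a uniformly random $N\times N$ orthogonal matrix. Output $(B,w)=(RA^{(3)},R\tilde w)$.
\end{enumerate}
This takes $\mathcal{O}(m^2(m+n))$ arithmetic operations. The measurements themselves are not chosen adaptively.

\begin{theorem}\label{main}
Assume model \eqref{model}. Fix $x_0\ne0$ and $u\ge1$, let $m\ge Cu/c^2$, and put
\[
s_*^2=\frac{C}{c^2}\Big(\bar\sigma+d(x_0,x^*)+\frac{u}{c^2m}\Big).
\]
Then the output of the dequantizer satisfies, for every measurable set $E$,
\[
\PP[(B,w)\in E]\le Ce^{-u}+e^{Cu}\sup_{\gamma>0,\ 0<s\le s_*}\cL_{p,\gamma,s}(E).
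\]
\end{theorem}

The set $E$ may depend on $x^*$ and $\Sigma$. Typically it is the set of inputs on which a given decoder fails. The proof uses four lemmas. The first says that, after the rotation, all that is left of the nonlinearity is a $3\times3$ Gram matrix.

\begin{lemma}\label{rot}
Let $A\in\R^{N\times n}$ have i.i.d.\ $\mathcal{N}(0,\Sigma)$ rows. Let $V=[x^*,x^\perp]$ have $\Sigma$-orthonormal columns, and put $T=AV=[t^*,t^\perp]$ and $A^\perp=A-TV^T\Sigma$. Let $\tilde w\in\R^N$ and $\gamma\in\R$ be random, with $(T,\tilde w,\gamma)$ independent of $A^\perp$. Define
\[
\xi=\tilde w-\gamma t^*,\qquad s=\|\xi\|_N/\gamma,\qquad Z=[T,\xi/\|\xi\|_N],\qquad S=Z^TZ/N .
\]
Let $R$ be the first $p$ rows of an independent uniform orthogonal matrix, $3\le p\le N-5$. On the event that $\gamma>0$, $\xi\ne0$ and $\|S-I\|_F\le1/2$,
\[
\PP[(RA,R\tilde w)\in E\mid T,\tilde w,\gamma]\le C(1-p/N)^{-3}\,e^{p\|S-I\|_F^2/2}\,\cL_{p,\gamma,s}(E)^{1/2}.
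\]
\end{lemma}
\begin{proof}
Condition on $(T,\tilde w,\gamma)$. Whatever the value of $R$, the matrix $RA^\perp$ has i.i.d.\ $\mathcal{N}(0,\Sigma-\Sigma VV^T\Sigma)$ rows. It is therefore independent of $RZ$. Moreover,
\[
RA=(RT)V^T\Sigma+RA^\perp,\qquad R\tilde w=\gamma\big(Rt^*+sR\xi/\|\xi\|_N\big).
\]
If $RZ$ is replaced here by a standard Gaussian $p\times3$ matrix, the resulting pair has exactly the law $\cL_{p,\gamma,s}$. So it suffices to compare $RZ$ with that matrix.

By rotation invariance, $RZ$ has the law of $XS^{1/2}$, where $X/\sqrt N$ is a $p\times3$ block of a uniform orthogonal matrix. The density of such a block is classical \cite{Ea,DEL}. In terms of the eigenvalues $l_1,l_2,l_3\in[0,N]$ of $X^TX$, the density of $X$ divided by the standard Gaussian density is
\[
\prod_{j=1}^3\Big(\frac2N\Big)^{p/2}\frac{\Gamma(\frac{N-j+1}2)}{\Gamma(\frac{N-p-j+1}2)}\Big(1-\frac{l_j}N\Big)^{(N-p-4)/2}e^{l_j/2}.
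\]
The part of the $j$th factor that involves $l_j$ is largest at $l_j=p+4$. It is thus at most $Ce^{p/2}(1-p/N)^{(N-p-4)/2}$. By Stirling's formula, the other part is at most $Ce^{-p/2}(1-p/N)^{-(N-p-j)/2}$. The product is therefore at most $C(1-p/N)^{-3}$. Hence the law of $RZ$ is at most this multiple of $\mathcal{N}(0,S)^{\otimes p}$.

Under $\mathcal{N}(0,I)^{\otimes p}$, the likelihood ratio of $\mathcal{N}(0,S)^{\otimes p}$ has second moment
\[
\det\big(I-(S-I)^2\big)^{-p/2}\le e^{p\|S-I\|_F^2}.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We now need $S-I=\mathcal{O}(\sqrt{u/N})$ together with a small $s$. Let $\bar x_0=x_0/\|x_0\|_\Sigma$. Write $x^*=\rho\bar x_0+\vartheta x'$, where $\bar x_0,x'$ are $\Sigma$-orthonormal and $\vartheta=\sqrt{1-\rho^2}$, and take $x^\perp=-\vartheta\bar x_0+\rho x'$. For a row $a$, the variables $t=a^T\bar x_0$ and $t'=a^Tx'$ are independent standard normal, and
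\[
t^*=\rho t+\vartheta t',\qquad t^\perp=-\vartheta t+\rho t',\qquad t=\rho t^*-\vartheta t^\perp .
\]
We use the same letters for the vectors of these values over a block. Finally, put $\omega=\sqrt{\sigma^2+\vartheta^2}$ and $\bar\omega=\min\{\omega,1\}$. Then
\begin{equation}\label{omega}
\vartheta\le\bar\omega\le\bar\sigma+d(x_0,x^*).
\end{equation}

\begin{lemma}\label{mom}
For $0<h\le2$ let $\zeta=h/\sqrt{1+h^2}$ and $\alpha=\lambda\sqrt{2/\pi}\,\zeta/\sqrt{\rho^2\zeta^2+\omega^2}$. Then
\[
\E[y\psi(t/h)t]=\alpha\rho\zeta^2,\qquad \E[y\psi(t/h)t']=\alpha\vartheta,\qquad \alpha\asymp\frac{ch}{h+\bar\omega}.
\]
For $h_0\in[1/2,2]$ let $\mu_j=2^j|\E[yz\psi(z)]|$ with $z=2^jt/h_0$. Then $\mu_0\le1$, $\mu_0\asymp c|\rho|$, and there is an absolute $K_1\ge1$ with
\begin{equation}\label{plateau}
\frac{\mu_0}{K_1(1+2^j\bar\omega)}\le\mu_j\le\frac{K_1\mu_0}{1+2^j\bar\omega}\qquad(j\ge0).
\end{equation}
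\end{lemma}
\begin{proof}
Multiplying the density of $t$ by $\psi(t/h)$ gives $\zeta$ times the density of $\mathcal{N}(0,\zeta^2)$. Under the new law, $Y=\rho t+\vartheta t'+\sigma g_0$ has variance $\rho^2\zeta^2+\omega^2$. Both identities now follow from
\[
\E[X\sign Y]=\sqrt{2/\pi}\,\E[XY]/\sqrt{\E Y^2},
\]
which holds for centered jointly Gaussian $X,Y$.

Since $\max\{\zeta^2,\omega^2\}\le\rho^2\zeta^2+\omega^2\le\zeta^2+\omega^2$ and $\zeta\asymp h$, we get $\alpha\asymp\lambda h/(h+\omega)$. If $\omega\le1$ then $c\asymp\lambda$. If $\omega>1$ then $h+\omega\asymp\sqrt{1+\sigma^2}$ and $h+\bar\omega\asymp1$. This gives the order of $\alpha$. With $h=h_02^{-j}$,
\[
\mu_j=\frac{h_0\alpha|\rho|}{1+h^2}\asymp\frac{c|\rho|}{1+2^j\bar\omega}.
\]
This and $|z\psi(z)|\le1$ give the remaining claims.
\end{proof}

Let $X$ be any of $\psi(t/h)^2$, $y(t/h)\psi(t/h)$ and $y\psi(t/h)t'$. Then $\E|X|^l\le h\,l!$ for all integers $l\ge2$. By Bernstein's inequality \cite{BLM}, the mean $\bar X$ of $N$ independent copies satisfies
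\begin{equation}\label{bern}
|\bar X-\E X|\le C\big(\sqrt{hu/N}+u/N\big)\quad\text{with probability at least }1-2e^{-u}.
\end{equation}
From now on $h_0=1/\|v\|_\Sigma$ and $h=h_02^{-\hat\jmath}$, so that $z=t/h$ in Step 3. Put $c_2=1/(64K_1^2)$.

\begin{lemma}\label{relabel}
There is an absolute $C_2$ with the following property. Condition on the first two blocks, and suppose that
\begin{equation}\label{goodh}
h_0\in[1/2,2],\qquad h\ge c_2\bar\omega,\qquad c^2Nh\ge C_2u .
\end{equation}
Then $\gamma$ can be chosen in Lemma \ref{rot}, applied to the third block, so that with probability at least $1-Ce^{-u}$,
\[
\gamma>0,\qquad 0<s^2\le Ch/c^2,\qquad \|S-I\|_F\le C\sqrt{u/N}\le1/2 .
\]
\end{lemma}
\begin{proof}
Let $\delta=\sqrt{u/N}$. By \eqref{omega}, \eqref{goodh} and Lemma \ref{mom},
\[
\vartheta\le Ch,\qquad \alpha\asymp c,\qquad \delta\le c\sqrt{h/C_2}\le\sqrt h .
\]
The constants below do not depend on $C_2\ge1$. By \eqref{bern} and concentration of Gaussian quadratic forms, with probability at least $1-Ce^{-u}$,
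\begin{align*}
\|T^TT/N-I\|_F&\le C\delta, & \|\varphi\|_N^2&\le Ch,\\
\ip{\varphi}{t}&=\alpha\rho\zeta^2+\mathcal{O}(h^{3/2}\delta), & \ip{\varphi}{t'}&=\alpha\vartheta+\mathcal{O}(\sqrt h\,\delta).
\end{align*}
Write $\tilde w=\varphi+bt+\sqrt{h/h_0}\,g$ with $b=\ip{\varphi}{t}/h^2$. Then
\[
b+\ip{\varphi}{t}=\ip{\varphi}{t}/\zeta^2=\alpha\rho+\mathcal{O}(\delta/\sqrt h).
\]
It follows that $|b|\le C$ and $b\vartheta=\mathcal{O}(h)$. Also $\ip{\varphi}{t^*}=\alpha(\rho^2\zeta^2+\vartheta^2)+\mathcal{O}(\sqrt h\,\delta)=\mathcal{O}(h)$.

Choose $\gamma=\rho b+\ip{\varphi}{t^*}$. Both $\gamma$ and $\tilde w$ are functions of $T$ and of noise independent of $A^{(3)}$, as Lemma \ref{rot} requires. We have
\[
\gamma=\rho\big(b+\ip{\varphi}{t}\big)+\vartheta\ip{\varphi}{t'}=\alpha+\mathcal{O}(\delta/\sqrt h),
\]
so $\gamma\ge\alpha/2$ if $C_2$ is large. In the orthogonal direction the main terms cancel:
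\begin{equation}\label{cancel}
\ip{\varphi}{t^\perp}-b\vartheta=-\vartheta\big(b+\ip{\varphi}{t}\big)+\rho\ip{\varphi}{t'}
=\mathcal{O}\Big(\frac{\vartheta\delta}{\sqrt h}+\sqrt h\,\delta\Big)=\mathcal{O}(\sqrt h\,\delta).
\end{equation}
The residual is $\xi=\xi_0+\sqrt{h/h_0}\,g$, where
\[
\xi_0=\varphi-\ip{\varphi}{t^*}\,t^*-b\vartheta\,t^\perp .
\]
The estimates above give $\|\xi_0\|_N\le C\sqrt h$ and $\ip{\xi_0}{t^*}=\mathcal{O}(h\delta)$. With \eqref{cancel} they also give $\ip{\xi_0}{t^\perp}=\mathcal{O}(\sqrt h\,\delta)$.

The vector $g$ is independent of $(T,\xi_0)$. With probability at least $1-Ce^{-u}$ we therefore have $\|g\|_N\le2$, both $\ip{g}{t^*}$ and $\ip{g}{t^\perp}$ are $\mathcal{O}(\delta)$, and the component of $g$ orthogonal to $\xi_0$ has $\|\cdot\|_N$ norm at least $1/2$. Hence $\|\xi\|_N\asymp\sqrt h$, while $\ip{\xi}{t^*}$ and $\ip{\xi}{t^\perp}$ are $\mathcal{O}(\sqrt h\,\delta)$. So $s^2\le Ch/c^2$ and $\|S-I\|_F\le C\delta$. The last quantity is at most $1/2$ for large $C_2$.
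\end{proof}

The last lemma shows that Step 2 finds a suitable scale without knowing $\sigma$, $q$ or the error of the pilot.

\begin{lemma}\label{band}
Let $c_1=1/(8K_1)$, let $C_1$ be a large absolute constant, and let $N\ge Cu/c^2$. With probability at least $1-Ce^{-u}$, conditions \eqref{goodh} hold and $h\le C(\bar\omega+u/(c^2N))$.
\end{lemma}
\begin{proof}
Since $Nh_0^2$ is $\chi^2_N$, we have $h_0\in[1/2,2]$ with the stated probability. Condition on the first block. By Hoeffding's inequality we may assume $|\hat\mu_0-\mu_0|\le\sqrt{2u/N}$. Put $M=4N\mu_0^2/(C_1u)$. We claim that, with probability at least $1-Ce^{-u}$, for all $j\ge1$:
\begin{itemize}
\item[(a)] if $j$ is admissible, then $2^j\le M$ and $2^j\bar\omega\le32K_1^2$;
\item[(b)] if $2^j\le M/16$ and $2^j\bar\omega\le1$, then $j$ is admissible.
\end{itemize}
If $M<1$, then $N\hat\mu_0^2<2C_1u$. No $j$ is admissible, and both claims are vacuous.

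If $M\ge1$, then $|\hat\mu_0-\mu_0|\le\mu_0/2$, so every admissible $j$ has $2^j\le M$. For each $j$ with $2^j\le M$, apply \eqref{bern} at scale $h_02^{-j}$ with $uM2^{-j}$ in place of $u$. The failure probabilities sum to at most $Ce^{-u}$, and we obtain
\[
|\hat\mu_j-\mu_j|\le C\big(\sqrt{uM/N}+uM/N\big)\le\mu_0/(32K_1)
\]
for large $C_1$. An admissible $j$ then has $\mu_j\ge\mu_0/(32K_1)$, and \eqref{plateau} gives (a). Under the hypotheses of (b),
\[
N\hat\mu_0^2\ge\frac{C_1uM}{16}\ge C_12^ju,\qquad \hat\mu_j\ge\frac{\mu_0}{2K_1}-\frac{\mu_0}{32K_1}\ge c_1\hat\mu_0 .
\]
This proves the claim.

If $\hat\jmath=0$, then $h\ge1/2$ and \eqref{goodh} is immediate. Otherwise (a) gives $h\ge c_2\bar\omega$ and $Nh\mu_0^2\ge C_1u/8$. As $\mu_0\le Cc$, \eqref{goodh} holds for large $C_1$.

The upper bound on $h$ is trivial when $\bar\omega\ge1/2$. When $\bar\omega<1/2$ we have $|\rho|\ge1/2$, so $\mu_0\asymp c$. Since $\hat\jmath+1$ is not admissible, (b) gives $h\le C(\bar\omega+1/M)\le C(\bar\omega+u/(c^2N))$.
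\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{relabel} and \ref{band} and by \eqref{omega}, outside an event of probability $Ce^{-u}$ the hypotheses of Lemma \ref{rot} hold with $s\le s_*$ and $p\|S-I\|_F^2\le Cu$. Let $Q$ denote the supremum in the theorem. Since $p\le N/2$,
\[
\PP[(B,w)\in E]\le Ce^{-u}+Ce^{Cu}\sqrt Q .
\]
The last term is at most $C^2e^{-u}+e^{(2C+1)u}Q$.
\end{proof}

A better pilot gives less noisy linear data, and these give a better pilot. We therefore iterate. Split the measurements into disjoint groups of sizes $m_J,\dots,m_1$, start from any $x_{J+1}\ne0$, and set
\begin{equation}\label{iter}
x_i=D\big(\text{dequantizer on group $i$ with pilot $x_{i+1}$ and parameter $u+i$}\big),\qquad i=J,\dots,1 .
\end{equation}
The estimate is $\hat x=x_1$. If $m_i<30$ or $D$ returns zero, we keep $x_i=x_{i+1}$.

\begin{definition}\label{acc}
Let $H,K\ge1$, $\tau\ge0$ and $0<\beta\le1/2$. A CS decoder $D$ is \emph{$(H,\beta,\tau)$-accurate at $x^*$ with constant $K$} if, for all $p\le m$, $u\ge1$ and $\gamma,s>0$, with probability at least $1-Ke^{-u}$ under $\cL_{p,\gamma,s}$,
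\[
d(D(B,w),x^*)\le K\Big(\tau+\big[\varrho(s^2+\varrho)\big]^\beta\Big),\qquad\varrho=\frac{H+u}p .
\]
\end{definition}
Here $H$ measures the complexity of the prior and $\tau$ is the approximation error. The usual bound $\tau+s\sqrt{H/p}$ corresponds to $\beta=1/2$, and the slow rate for approximately sparse signals to $\beta=1/4$. Since $d\le2$, the condition need only be checked when $\varrho$ is below a small constant.

\begin{theorem}\label{rate}
Assume model \eqref{model} with $m\ge2$, and let $D$ be $(H,\beta,\tau)$-accurate at $x^*$ with constant $K$. Run \eqref{iter} with $u\ge1$, $J=\lceil\log_2\log(2m)\rceil$ and $m_i=\lfloor2^{-i}m\rfloor$. With probability at least $1-C_Ke^{-u}$,
\[
d(\hat x,x^*)\le C_K\Big(\tau+(\bar\sigma\nu)^\beta+\nu^{\beta/(1-\beta)}\Big),\qquad\nu=\frac{H+u}{c^2m},
\]
where $C_K$ depends only on $K$. For $\beta=1/2$ the bound is $C_K(\tau+\sqrt{\bar\sigma\nu}+\nu)$.
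\end{theorem}
\begin{proof}
Let $d_i=d(x_i,x^*)$ and $\nu_i=2^i(H+u+i)/(c^2m)$, so that $\nu_i\le4^i\nu$. Condition on $x_{i+1}$, which is independent of group $i$. We claim that, with probability at least $1-C_Ke^{-u-i}$,
\begin{equation}\label{rec}
d_i\le C_K\Big(\tau+\big[\nu_i(\bar\sigma+d_{i+1}+\nu_i)\big]^\beta\Big).
\end{equation}
If $\nu_i$ exceeds a small absolute constant, this follows from $d_i\le2$. Otherwise Theorem \ref{main} applies to group $i$. Use Definition \ref{acc} with $(C+1)(u+i)$ in place of $u$, where $C$ is the constant in the exponent of Theorem \ref{main}. Let $E$ be the set on which the bound of the definition, evaluated at $s_*$, fails. Then $\PP[(B,w)\in E]\le(C+K)e^{-u-i}$. Also $\varrho\le Cc^2\nu_i$, so $\varrho(s_*^2+\varrho)\le C\nu_i(\bar\sigma+d_{i+1}+\nu_i)$. This proves \eqref{rec}, and a union bound gives it for all $i$.

We may assume $\nu\le1$. Let $\Lambda=\tau+(\bar\sigma\nu)^\beta+\nu^{\beta/(1-\beta)}$ and $f_i=\max\{1,d_i/\Lambda\}$. Since $\nu\le\Lambda$ and $\nu^\beta\le\Lambda^{1-\beta}$, \eqref{rec} implies $f_i\le C_K4^if_{i+1}^{1/2}$. Since $\Lambda\ge1/m$, we have $f_{J+1}\le2m$. Therefore
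\[
\log f_1\le\sum_{i\ge1}2^{1-i}\log(C_K4^i)+2^{-J}\log(2m),
\]
which is bounded in terms of $K$ alone.
\end{proof}

The iteration uses none of $H,\beta,\tau,\Sigma,\sigma,q$, and it runs in polynomial time whenever $D$ does. Conversely, the signs of linear measurements with noise level $s$ follow \eqref{model} with $\sigma=s$ and $q=1$. Thus for $\sigma\asymp1$ and $\lambda\asymp1$ there are efficient reductions in both directions.

For small $\sigma$ one may still ask whether some signal set admits a binary decoder much better than anything of the form \eqref{iter}. None does. For a closed cone $\cK$, write $D_\cK(B,w)\in\arg\min_{x\in\cK}\|w-Bx\|_2$ for least squares over $\cK$.

\begin{theorem}\label{opt}
Let $\mathcal{X}$ be any subset of $\{x:\|x\|_\Sigma=1\}$. Let $0<\varepsilon<1/16$ and $m_0\ge(\bar\sigma+\varepsilon)/(c^2\varepsilon^2)$. Suppose that some decoder, which may know $\Sigma,\sigma,q$, recovers each $x^*\in\mathcal{X}$ to within $d\le\varepsilon$, with probability at least $2/3$, from $m_0$ measurements of the form \eqref{model}.

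Let $\mathcal{X}_\varepsilon$ be a maximal subset of $\mathcal{X}$ with pairwise distances greater than $2\varepsilon$, and let $\cK$ be the union of the rays through its points. Run \eqref{iter} with $D=D_\cK$, $u\ge1$, and
\[
J=\Big\lceil\log_2\frac4{\bar\sigma+\varepsilon}\Big\rceil,\qquad m_i=\lceil C_3um_0\rceil ,
\]
where $C_3$ is a large absolute constant. Then for each $x^*\in\mathcal{X}$, we have $d(\hat x,x^*)\le32\varepsilon$ with probability at least $1-Ce^{-u}$.
\end{theorem}

The lower bound imposed on $m_0$ is the cost of estimating a single parameter. The proof follows the local entropy method of Le Cam and Birg\'e \cite{Bi}. It needs a bound on the information in one bit and a standard estimate for least squares.

\begin{lemma}\label{info}
Let $\|\bar x\|_\Sigma=1$ and $0<\theta\le2$. Let $P_x$ be the law of one measurement $(a,y)$ of the signal $x$. There is a law $Q$ such that, whenever $\|x\|_\Sigma=1$ and $d(x,\bar x)\le\theta$,
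\[
\mathrm{KL}(P_x\|Q)\le\frac{Cc^2\theta^2}{\bar\sigma+\theta}.
\]
\end{lemma}
\begin{proof}
Under $Q$ we keep the law of $a$, specify the law of the bit before flipping, and flip it as in \eqref{model}. We bound the KL divergence by the $\chi^2$ divergence. For coins with biases $\pi_1,\pi_0$, the latter is $(\pi_1-\pi_0)^2/(\pi_0(1-\pi_0))$. Flipping multiplies the numerator by $\lambda^2$ and does not decrease the denominator. So it suffices to bound the expected $\chi^2$ divergence before flipping and multiply by $\lambda^2$. In this proof $t=a^T\bar x$.

\emph{Case $\theta\le\sigma/4$.} Take $Q=P_{\bar x}$, and put $X=t/\sigma$ and $Y=a^T(x-\bar x)/\sigma$. We have $\Phi(X)\Phi(-X)\ge e^{-3X^2/5}/C$, and $(X+rY)^2\ge\frac45X^2-4Y^2$ for $r\in[0,1]$. By the mean value theorem,
\[
\frac{(\Phi(X+Y)-\Phi(X))^2}{\Phi(X)\Phi(-X)}\le CY^2e^{4Y^2}e^{-X^2/5}.
\]
The weight $e^{-X^2/5}$ has mean at most $C\bar\sigma$. It tilts the law of $a$ to a centered Gaussian with covariance at most $\Sigma$, under which $Y$ has variance at most $\theta^2/\sigma^2\le1/16$. So the expectation is at most $C\bar\sigma\theta^2/\sigma^2$. The claim follows from $\lambda^2\bar\sigma/\sigma^2\asymp c^2/\bar\sigma$ and $\theta\le2\bar\sigma$.

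\emph{Case $\theta>\sigma/4$.} Here $c\asymp\lambda$ and $\bar\sigma+\theta\asymp\theta$, so we need the bound $C\theta$. Under $Q$, let the bit differ from $\sign(t)$ with probability $\pi_0=1/(2+2t^2/\theta^2)$. Let $\pi_1$ be the corresponding probability under $P_x$, given $a$. The $\chi^2$ divergence is at most $2\pi_1/\pi_0+2\pi_0$, and $\E\pi_0\le C\theta$.

If $\theta>1$, then $\E[\pi_1/\pi_0]\le4$. If $\theta\le1$, then $\langle x,\bar x\rangle_\Sigma\ge1/2$. The input of the quantizer is $\langle x,\bar x\rangle_\Sigma\,t+Y$, where $Y$ is centered Gaussian, independent of $t$, with variance at most $17\theta^2$. A disagreement forces $|t|\le2|Y|$. Hence
\[
\E[\pi_1/\pi_0]\le C\,\E\big[|Y|(1+Y^2/\theta^2)\big]\le C\theta .\qedhere
\]
\end{proof}

For $\cD\subset\R^n$ let $W(\cD)=\E\sup_{v\in\cD}a^Tv$, with $a\sim\mathcal{N}(0,\Sigma)$, be its mean width. We set $W(\emptyset)=0$.

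\begin{lemma}\label{ls}
There is an absolute $c_3>0$ with the following property. Let $\cK$ be a closed cone containing a point within $\Sigma$-distance $\theta_0/8$ of $x^*$. For $\theta\in(\theta_0,\infty]$ put
\[
\cD_\theta=\Big\{\frac{x-x^*}{\|x-x^*\|_\Sigma}:\ x\in\cK,\ \theta_0<\|x-x^*\|_\Sigma\le\theta\Big\}.
\]
Let $u\ge1$, and suppose that $W(\cD_\theta)^2+u\le c_3p\min\{1,\theta^2/s^2\}$ for all such $\theta$. Then under $\cL_{p,\gamma,s}$ we have $d(D_\cK(B,w),x^*)\le2\theta_0$ with probability at least $1-Ce^{-u}$.
\end{lemma}
\begin{proof}
We may take $\gamma=1$, because $\cK$ is a cone. Least squares minimizes $\Psi(\Delta)=\|B\Delta\|_2^2-2sg^TB\Delta$ over $\Delta\in\cK-x^*$. Letting $\theta\downarrow\theta_0$ in the hypothesis gives $u\le c_3p\min\{1,\theta_0^2/s^2\}$. All the bounds below hold together with probability at least $1-Ce^{-u}$.

First, $\|g\|_2\le2\sqrt p$. Second, Gordon's theorem \cite{Go} gives
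\[
\inf_{v\in\cD_\infty}\|Bv\|_2\ge\sqrt{p-1}-W(\cD_\infty)-\sqrt{2u}\ge\sqrt p/2 .
\]
Third, given $g$, we have $B^Tg\sim\mathcal{N}(0,\|g\|_2^2\Sigma)$. Gaussian concentration and a union bound give, for all $j\ge1$,
\[
\sup_{v\in\cD_{2^j\theta_0}}g^TBv\le2\sqrt p\,\big(W(\cD_{2^j\theta_0})+2^j\sqrt{2u}\big)\le C\sqrt{c_3}\,p\,2^j\theta_0/s .
\]
For small $c_3$ it follows that $\Psi(\Delta)\ge p\|\Delta\|_\Sigma^2/8>p\theta_0^2/8$ whenever $\|\Delta\|_\Sigma>\theta_0$.

On the other hand, for a fixed feasible $\Delta$ with $\|\Delta\|_\Sigma\le\theta_0/8$,
\[
\Psi(\Delta)\le4p(\theta_0/8)^2+4s\sqrt{2pu}\,\theta_0/8\le p\theta_0^2/8 .
\]
So the minimizer lies within $\theta_0$ of $x^*$. Finally, $d(x,x^*)\le2\|x-x^*\|_\Sigma$ for all $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
Put $I(\theta)=c^2m_0\theta^2/(\bar\sigma+\theta)$. Since $I(\varepsilon)\ge1$ and $I(\theta)/\theta$ is nondecreasing,
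\begin{equation}\label{Ibd}
\theta/\varepsilon\le I(\theta)\le c^2m_0\theta\qquad(\theta\ge\varepsilon).
\end{equation}
The assumed decoder identifies each point of $\mathcal{X}_\varepsilon$ with probability at least $2/3$. By Fano's inequality and Lemma \ref{info}, for $\varepsilon\le\theta\le2$ at most $e^{CI(\theta)}$ points of $\mathcal{X}_\varepsilon$ lie within $\theta$ of $x^*$.

A nonzero point of $\cK$ within $\theta$ of $x^*$ lies on the ray through some $v\in\mathcal{X}_\varepsilon$ with $d(v,x^*)\le2\bar\theta$, where $\bar\theta=\min\{\theta,1\}$. So for $\theta\ge\varepsilon$, the set $\cD_\theta$ lies in the unit circles of at most $e^{CI(\bar\theta)}$ planes. Hence
\begin{equation}\label{Wbd}
W(\cD_\theta)^2\le CI(\bar\theta).
\end{equation}

Let $\theta_1=16\varepsilon$, and $\theta_i=\min\{1,2^{i+3}(\bar\sigma+\varepsilon)\}$ for $i\ge2$. We show by downward induction that $d(x_i,x^*)\le2\theta_i$. This holds for $i=J+1$, since $\theta_{J+1}=1$.

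Suppose it holds for $i+1$, where $i\le J$. Then $\theta_i\ge2^i\varepsilon/8$, so \eqref{Ibd} gives
\[
u+i\le CuI(\theta_i)\le Cuc^2m_0\theta_i .
\]
Also $\theta_{i+1}\le C(\bar\sigma+\theta_i)$. For large $C_3$, Theorem \ref{main} therefore applies to group $i$ with $s_*^2\le C(\bar\sigma+\theta_i)/c^2$. Let $u'$ be a sufficiently large absolute multiple of $u+i$. For $s\le s_*$ and $\theta>\theta_i$, \eqref{Ibd} and \eqref{Wbd} give
\[
W(\cD_\theta)^2+u'\le CuI(\bar\theta)\le Cum_0\min\Big\{1,\frac{c^2\theta^2}{\bar\sigma+\theta_i}\Big\}\le c_3p\min\Big\{1,\frac{\theta^2}{s^2}\Big\},
\]
again for large $C_3$. By maximality, $\mathcal{X}_\varepsilon$ has a point within $2\varepsilon\le\theta_i/8$ of $x^*$. Lemma \ref{ls}, with $\theta_0=\theta_i$ and parameter $u'$, and Theorem \ref{main} now give $d(x_i,x^*)\le2\theta_i$ outside an event of probability $Ce^{-u-i}$. Summing over $i$ completes the proof.
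\end{proof}

So far we have ignored constant factors. They can be recovered when $\sigma>0$ and $q$ are known. Define the score and the Fisher information by
\[
\ell(t,y)=\frac{\partial}{\partial t}\log\big(1-q+\lambda\Phi(yt/\sigma)\big),\qquad F=\E\,\ell(a^Tx^*,y)^2 .
\]
In each unit direction $\Sigma$-orthogonal to $x^*$, the $m$ bits carry Fisher information $mF$, and model \eqref{lin} carries $p/s^2$. The next theorem makes these two quantities nearly equal.

\begin{theorem}\label{fisher}
Fix known $\sigma>0$, $q>1/2$ and $\varepsilon\in(0,1)$. Let $m\to\infty$, with $n,\Sigma,x^*$ depending arbitrarily on $m$. Let $x_0$ be independent of the data, with $d(x_0,x^*)\to0$ in probability. There is a polynomial time randomized map from $(A,y,x_0)$ to data $(B,w)$ with $p=\lfloor(1-\varepsilon)m\rfloor$ rows such that, for any measurable sets $E_m$,
\[
\sup_{|\gamma-1|\le\varepsilon,\ |Fs^2-1|\le\varepsilon}\cL_{p,\gamma,s}(E_m)\to0\quad\Longrightarrow\quad\PP[(B,w)\in E_m]\to0 .
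\]
\end{theorem}
\begin{proof}
Use $\lceil\sqrt m\rceil$ measurements to normalize the pilot as in Step 1. The result can be written $v=\rho x^*+\vartheta x^\perp$, with $x^*,x^\perp$ $\Sigma$-orthonormal, where now $\rho\to1$ and $\vartheta\to0$ in probability. Let $\ell'=\partial\ell/\partial t$. On the remaining $N$ measurements put $z=Av=\rho t^*+\vartheta t^\perp$ and
\[
\hat b=\frac1N\sum_{i=1}^N\ell'(z_i,y_i),\qquad\tilde w=\frac{\ell(z,y)-\hat bz}{F}.
\]
Output $(RA,R\tilde w)$, where $R$ has $p$ rows. We apply Lemma \ref{rot} conditionally on $v$, with $\gamma=\ip{\tilde w}{t^*}/\|t^*\|_N^2$. This choice gives $\ip{\xi}{t^*}=0$.

The function $\ell'$ is continuous and bounded. This is clear for $q<1$, and for $q=1$ it follows from $-1<(\log\Phi)''<0$. The score identities give $\E[\ell(t^*,y)\mid t^*]=0$ and $\E\ell'(t^*,y)=-F$. Hence, in probability,
\[
\hat b\to-F,\qquad\|\tilde w-t^*-\ell(t^*,y)/F\|_N\to0 .
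\]
Consequently $\gamma\to1$ and $s^2\to1/F$.

The variable $t^\perp$ is independent of $(t^*,y)$. Gaussian integration by parts gives $\E[t^\perp\ell(z,y)\mid v]=\vartheta\,\E[\ell'(z,y)\mid v]$, and $\E[t^\perp z\mid v]=\vartheta$. The two means in $\ip{\tilde w}{t^\perp}$ therefore cancel. By Chebyshev's inequality, $\sqrt N\ip{\tilde w}{t^\perp}$ is bounded in probability. The same holds for $\sqrt N(T^TT/N-I)$, and hence for $p\|S-I\|_F^2$. Since $1-p/N\to\varepsilon$, Lemma \ref{rot} shows that the conditional probability of $E_m$ tends to zero in probability. Taking expectations completes the proof.
\end{proof}

In the setting of Theorem \ref{rate}, if $H=o(m)$ and $\tau\to0$, such a pilot can be computed from $o(m)$ extra measurements. Theorem \ref{fisher} thus transfers sharp thresholds and leading constants that are stable under small changes of $\gamma$ and $s$, even when $n\gg m$. With $\tilde w=y$ and no pilot, the same argument gives $\gamma\to c$ and $s^2\to c^{-2}-1$. These are the parameters found for the Lasso in \cite{TAH}, now valid for every decoder in the sense of Theorem \ref{fisher}.

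\section{Applications}
\subsection{Generative priors}
As in \cite[Theorem 2.2]{JLLLY}, let $G$ be an $L$-Lipschitz map from the ball of radius $r$ in $\R^k$ into the Euclidean unit sphere of $\R^n$. Let $\kappa$ be the condition number of $\Sigma$, and let $\cK=\{bG(z):b\ge0,\ \|z\|_2\le r\}$.

\begin{corollary}\label{gen}
Put $\tau=\min_zd(G(z),x^*)$ and $H=k\log((2+Lr\sqrt\kappa)m)$. With $D=D_\cK$, the estimate of Theorem \ref{rate} satisfies, with probability at least $1-Ce^{-u}$,
\[
d(\hat x,x^*)\le C\Big(\tau+\sqrt{\frac{\bar\sigma(H+u)}{c^2m}}+\frac{H+u}{c^2m}\Big).
\]
\end{corollary}
\begin{proof}
The map $\bar G=G/\|G\|_\Sigma$ is $2L\sqrt\kappa$-Lipschitz into the norm $\|\cdot\|_\Sigma$. Let $\theta_0\ge1/m$. Every element of $\cD_\infty$ is the normalization of a vector
\[
\frac{b\bar G(z)-x^*}{1+b}=b'\bar G(z)-(1-b')x^*,\qquad b'=\frac b{1+b}\in[0,1].
\]
This vector has norm at least $\theta_0/(2+\theta_0)\ge1/(3m)$. Discretizing $(b',z)$ shows that, for $0<\delta<1$, the set $\cD_\infty$ is covered by $(C(2+Lr\sqrt\kappa)m/\delta)^{k+1}$ balls of radius $\delta$. Dudley's inequality \cite{BLM} gives $W(\cD_\infty)^2\le CH$.

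For small $\varrho$, Lemma \ref{ls} therefore applies with $\theta_0=C(\tau+\sqrt{\varrho(s^2+\varrho)})\ge1/m$. So $D_\cK$ is $(H,1/2,\tau)$-accurate with an absolute constant, and Theorem \ref{rate} applies.
\end{proof}

The bound in \cite{JLLLY} has the form $\sqrt{k\log(Ln)/m}+\tau n/m$, with $\tau$ the distance from $cx^*$ to the range of $G$. Corollary \ref{gen} removes the factor $n/m$ and the need to match the unknown scale $c$. For $\sigma=0$ it squares the statistical error, up to the argument of the logarithm, at every fixed flip rate below one half. The only optimization involved is still least squares.

\subsection{Sparse priors}
Let $\Sigma=I$, let $x^*$ be $k$-sparse, and put $H=k\log(en/k)$. Let $D$ be ordinary iterative hard thresholding \cite{BD} with step $1/p$, run for $\lceil\log_2p\rceil$ steps from zero. It is scale equivariant, so we may take $\gamma=1$. If $B/\sqrt p$ has restricted isometry constant $\delta_{3k}\le1/4$, each step $x\mapsto x^+$ satisfies
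\[
\|x^+-x^*\|_2\le\tfrac12\|x-x^*\|_2+\frac{2s}p\max_{|\Omega|\le2k}\|(B^Tg)_\Omega\|_2 .
\]
For small $\varrho$, with probability at least $1-Ce^{-u}$, the isometry condition holds and the last term is at most $Cs\sqrt\varrho$ \cite{FR}. So $D$ is $(H,1/2,0)$-accurate. By Theorem \ref{rate}, accuracy $\varepsilon\in(0,1)$ is reached in polynomial time from
\[
m=\mathcal{O}\Big(\frac{\bar\sigma+\varepsilon}{c^2\varepsilon^2}\,k\log\frac{en}k\Big)
\]
bits. The bound of \cite{MM2} has additional powers of $\log(1/\varepsilon)$. It also has the probability of a wrong bit in place of $\bar\sigma$, so it remains of order $\varepsilon^{-2}$ under a constant flip rate.

Next let $x^*\in\cK=\{x:\|x\|_1\le\sqrt k\|x\|_2\}$. For $\theta_0\le1$, the set $\cD_\infty$ lies in the $\ell_1$ ball of radius $3\sqrt k/\theta_0$, so $W(\cD_\infty)^2\le Ck\log(2n)/\theta_0^2$. By Lemma \ref{ls}, $D_\cK$ is $(k\log(2n),1/4,0)$-accurate. Theorem \ref{rate} then gives the error $\mathcal{O}((\bar\sigma\nu)^{1/4}+\nu^{1/3})$. The exponent $1/3$ known for noiseless bits \cite{CY,CMY} is thus the image of the linear exponent $1/4$ under $\beta\mapsto\beta/(1-\beta)$.

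\section{Conclusion}
After relabeling and a random rotation, binary Gaussian measurements can be handed to any decoder for the linear model with unknown gain. At accuracy $\varepsilon$, one bit is worth one linear measurement with noise variance of order $(\bar\sigma+\varepsilon)/c^2$. No signal set allows a better exchange by more than a logarithmic factor.

Our guarantees concern a fixed signal, Gaussian rows and independent sign flips. The reduction preserves computational efficiency, but it does not make least squares over a general generator tractable. We leave open whether the logarithm in Theorem \ref{opt} can be removed, and whether a similar reduction exists for uniform recovery.

\end{document}
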